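# Universality of Discrete Interventional Models on Non-Transitive DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duarte and Solus proved that a discrete interventional model on a perfect DAG with ancestrally closed targets is toric and has a squarefree quadratic Gröbner basis. We show that the geometry becomes universal once the condition on the targets is dropped. Fix any DAG that is not transitive, such as $1\to2\to3$, and let one state space and the multiplicity of one target grow. Then the coordinate ring of every staged tree model arises from the resulting models by localizations, torus quotients and removal of direct factors. The same holds for a single intervention on a fixed perfect DAG with six nodes, when three state spaces may grow. In both settings we obtain models whose normalization is not Du Bois, has no squarefree initial ideal in any projective embedding, and is not a Mori dream space. Three nodes is the minimum for such examples.

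## 1. Introduction

A directed acyclic graph (DAG) describes a joint distribution by specifying the conditional distribution of each variable given its parents. A *soft intervention* replaces the conditional distributions at a set of nodes, its *target*, and leaves the others unchanged. A DAG $\mathcal G$ and a list $\mathcal I$ of targets therefore define a set $\mathcal M_{\mathcal I}(\mathcal G)$ of tuples of distributions, with one distribution for each experiment. These models were introduced in [YKU18] to describe what experiments reveal about causal structure.

Duarte and Solus [DS20] began the study of $\mathcal M_{\mathcal I}(\mathcal G)$ as an algebraic variety. Suppose that $\mathcal G$ is *perfect*, meaning that the parents of each node are pairwise adjacent, and that every target contains the ancestors of its members. They proved that the defining ideal is then toric and has a quadratic Gröbner basis with squarefree initial terms [DS20, Corollary 3.3 and Theorem 4.7].

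Other models become toric after a linear change of coordinates [GMN21, N22, GKS26], but not all do. The first counterexample is due to Nicklasson [N22], and Maraj and Pal [MP23] gave a general obstruction. These results leave room for weaker extensions of the theorem of Duarte and Solus. The normalization of a model might always have rational singularities. It might have a squarefree initial ideal in a better embedding. Or it might be a *Mori dream space* [HK00], that is, have a finitely generated Cox ring. Every toric model, normal or not, has all three properties.

We show that all three can fail on the chain $1\to2\to3$, the first example in [DS20]. The reason is a universality theorem. Call a ring a *minor* of another if it is obtained by localizations, torus quotients and removal of tensor factors. Theorem 3.1 states that every algebra generated by finitely many Laurent monomials in $x_1,1-x_1,\dots,x_n,1-x_n$ is a minor of a model on the chain. The targets are $\emptyset$, $\{2,3\}$ and sufficiently many copies of $\{1,3\}$, and only the first variable needs many states. These algebras include the coordinate rings of all staged tree models and all interventional DAG models.

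The chain may be replaced by any DAG that is not transitive. Theorem 3.2 gives the same conclusion with a single intervention on a fixed perfect DAG with six nodes and growing state spaces. We deduce the three failures in Corollary 3.5. In the other direction, Proposition 4.2 shows that all models on a DAG with no directed path of length two are toric, so three nodes are needed.

The closest earlier results are the universality theorems of De Loera and Onn for three-way tables [DO06a, DO06b]. They suggested our use of a ternary variable to copy exponents. They concern toric models, so they cannot produce any of the three failures. The general point of view follows Vakil [V06]. To our knowledge, no discrete DAG or staged tree model was previously known whose normalization has non-rational singularities or is not a Mori dream space.

## 2. Preliminaries

In this section we fix notation, define minors, and list the results that we quote. We work over $\mathbb C$. An *algebra* is a finitely generated $\mathbb C$-domain, and the superscript $\nu$ denotes normalization.

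### 2.1. Interventional DAG models

Let $\mathcal G$ be a DAG whose nodes $j$ carry variables $X_j$, each with a finite number, at least two, of states. Let $\mathcal I=(I_0,\dots,I_K)$ be a list of targets with $I_0=\emptyset$. As in [DS20], targets may be repeated.

For each node $j$ and each state of its parents, take a vector $q_j(\,\cdot\mid \mathbf x_{\mathrm{pa}(j)})$ of parameters subject only to summing to one. If $j\in I_k$, let $q_j^{(k)}$ be a new copy of these parameters. Otherwise put $q^{(k)}_j=q_j$. With homogenizing variables $a_0,\dots,a_K$, let $R_{\mathcal G,\mathcal I}$ be the algebra generated by
$$p^{(k)}_{\mathbf x}=a_k\prod_j q^{(k)}_j(x_j\mid \mathbf x_{\mathrm{pa}(j)}).$$
This is the multihomogeneous coordinate ring of the Zariski closure $V_{\mathcal G,\mathcal I}$ of $\mathcal M_{\mathcal I}(\mathcal G)$ in a product of $K+1$ projective spaces [DS20, Section 4.1]. The parameters are ratios of marginal probabilities, so $V_{\mathcal G,\mathcal I}$ is rational.

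A DAG is *transitive* if every ancestor of a node is a parent of that node.

### 2.2. Minors

**Definition 2.1.** An algebra $A$ is a *minor* of an algebra $R$ if, up to isomorphism, it is obtained from $R$ by finitely many of the following operations:

- **(M1)** invert a nonzero element;
- **(M2)** pass to the degree zero part of a $\mathbb Z^r$-grading;
- **(M3)** pass from a tensor product $A'\otimes B$ of algebras to $A'$.

We call $A$ a *minor of the model* $\mathcal M_{\mathcal I}(\mathcal G)$ if it is a minor of $R_{\mathcal G,\mathcal I}[1/\lambda]$, where $\lambda=\lambda_0\cdots\lambda_K$ and each $\lambda_k$ is a nonzero linear combination of the $p^{(k)}_{\mathbf x}$.

The spectrum of $R_{\mathcal G,\mathcal I}[1/\lambda]$ is the product of an affine chart of $V_{\mathcal G,\mathcal I}$ with a torus. If $\lambda$ has degree zero, then $R[1/\lambda]_0=R_0[1/\lambda]$. We may therefore apply (M2) first and invert $\lambda$ afterwards.

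All our gradings arise in the same way. Suppose that each generator of $R$ is an element of a field $F$ times a Laurent monomial in variables that are algebraically independent over $F$. Any assignment of degrees to these variables grades $R$. If the generators receive nonnegative integer degrees, then $R_0$ is generated by those of degree zero.

A subring $A\subset S$ is a *direct summand* if there is an $A$-linear retraction $S\to A$.

**Lemma 2.2.** *If $A$ is a minor of $R$, then there is a nonzero $f\in R$ such that $A$ is a direct summand of $R[1/f]$ and $A^\nu$ is a direct summand of $R^\nu[1/f]$.*

*Proof.* Assume the statement for $A'$, and let $A$ be obtained from $A'$ by one operation. For (M1), localize both retractions and change $f$ accordingly. In the other two cases $A$ is a direct summand of $A'$, so it suffices to show that $A^\nu$ is a direct summand of $A'^\nu$.

For (M3) this follows from $(A\otimes B)^\nu=A^\nu\otimes B^\nu$. For (M2), the grading extends to $A'^\nu$. The direct summand $(A'^\nu)_0$ is normal and finite over $A$. It therefore contains $A^\nu$, and the field trace divided by the degree retracts it onto $A^\nu$. ∎

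### 2.3. Bernoulli algebras

**Definition 2.3.** A *Bernoulli algebra* is an algebra $\mathbb C[g_1,\dots,g_m]\subset\mathbb C(x_1,\dots,x_n)$ in which each $g_l$ is a product of $\ell_l\ge1$ factors of the form $x_s^{\pm1}$ or $(1-x_s)^{\pm1}$. The *length* of this presentation is $\ell=\sum_l\ell_l$.

Affine semigroup rings are Bernoulli algebras, and so are tensor products of Bernoulli algebras. A generic vector with $d$ entries summing to one can be written as
$$\big(x_1,\ (1-x_1)x_2,\ \dots,\ (1-x_1)\cdots(1-x_{d-1})\big).$$
Hence every $R_{\mathcal G,\mathcal I}$, and the coordinate ring of every staged tree model, is a Bernoulli algebra.

### 2.4. Du Bois singularities and Cox rings

We use Du Bois singularities only through the following facts.

- **(D1)** Rational singularities are Du Bois [K99]. In particular, normal toric varieties are Du Bois. Schemes defined by squarefree monomial ideals are $F$-pure in every positive characteristic, and hence Du Bois [S09].
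- **(D2)** The Du Bois locus is open, and the property is preserved by products with a torus. It descends to direct summands [K99, Corollary 2.4] and along faithfully flat maps [GM22, Theorem A].
- **(D3)** A normal Du Bois variety with Cartier canonical divisor is log canonical ([K99]; see also [GM22, Corollary B]).
- **(D4)** In a proper flat family over a smooth curve, the fibers near a Du Bois fiber are Du Bois [KS11, Corollary 4.2].

A normal projective variety $Z$ with finitely generated class group has a Cox ring $\mathrm{Cox}(Z)$; see [ADHL15]. This applies to every normal projective rational variety. We need two standard facts.

- **(C1)** $\mathrm{Cox}(Z\times\mathbb P^1)$ is a polynomial ring in two variables over $\mathrm{Cox}(Z)$.
- **(C2)** Let $W\subset Z$ be open and nonempty, and let $\sigma$ be the canonical section of the sum of the prime divisors in $Z\setminus W$. Then $\mathcal O(W)=\mathrm{Cox}(Z)[1/\sigma]_0$. In particular, $\mathcal O(W)$ is finitely generated if $\mathrm{Cox}(Z)$ is.

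## 3. Universal Interventional DAG Models

We state the two universality theorems here and derive their consequences. Their proofs are given in Section 4.

**Theorem 3.1.** *Let $\mathcal G$ be a DAG that is not transitive. Then $\mathcal G$ has nodes, which we label $1\to2\to3$, with the following property. Every Bernoulli algebra in $n$ variables of length $\ell$ is a minor of $\mathcal M_{\mathcal I}(\mathcal G)$, where*

1. *$X_1$ has $n+1+6\ell$ states, $X_2$ has three states, and all other variables are binary;*
2. *$\mathcal I$ consists of $\emptyset$, $\{2,3\}$ and $12\ell+1$ copies of $\{1,3\}$.*

Since each $R_{\mathcal G,\mathcal I}$ is itself a Bernoulli algebra, the minors of the models on a non-transitive DAG are exactly the minors of Bernoulli algebras. This class is the same for the chain as for all DAGs together.

Repeated targets can be avoided. Let $\mathcal G_6$ be the perfect DAG with edges $i\to j$ for $1\le i<j\le4$, together with $3\to5$ and $4\to6$.

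**Theorem 3.2.** *Let $\mathcal I=(\emptyset,\{2,5,6\})$. Every Bernoulli algebra is a minor of $\mathcal M_{\mathcal I}(\mathcal G_6)$, provided that $X_2,X_5,X_6$ are binary and $X_1,X_3,X_4$ have sufficiently many states.*

### 3.1. Two Bernoulli algebras

**Lemma 3.3.** *The ring $A_1=\mathbb C[u,v,w]/(u^2+v^3-w^7)$ is a normal Bernoulli algebra that is not Du Bois.*

*Proof.* The ring is a normal domain, since it is a surface in $\mathbb C^3$ with an isolated singularity. The elements
$$u=x^{11}(1-x)^7t^{21},\qquad v=x^7(1-x)^5t^{14},\qquad w=x^3(1-x)^2t^6$$
satisfy $u^2+v^3=w^7$. They generate the field $\mathbb C(x,t)$, because $x=u^2/w^7$ and $\gcd(21,14,6)=1$. So they generate a copy of $A_1$.

The canonical sheaf is generated by $du\wedge dv/w^6=\varphi(x)\,t^{-2}\,dx\wedge dt$, where $\varphi\neq0$. The divisor $t=0$ lies over the origin and thus has discrepancy $-2$. Hence $A_1$ is not log canonical, and by (D3) it is not Du Bois. ∎

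The second algebra rests on a theorem of Goto, Nishida and Watanabe [GNW94]. Let $\mathfrak p\subset S=\mathbb C[u,v,w]$ be the ideal of the curve $(t^{25},t^{29},t^{72})$. They proved that the symbolic Rees algebra $\bigoplus_{d\ge0}\mathfrak p^{(d)}$ is not Noetherian. Castravet and Tevelev [CT15] used this theorem to disprove the Mori dream property for $\overline M_{0,n}$ with $n$ large. The passage to functions on an open set goes back to Rees [R58].

**Lemma 3.4.** *There are a Bernoulli algebra $A_2$ and a smooth open set $U\subset\operatorname{Spec}A_2$ such that $\mathcal O(U)$ is not Noetherian.*

*Proof.* Choose a basis of $\mathbb Z^3$ whose first two vectors span the kernel of $(25,29,72)$. Let $x_1,x_2,x_3$ be the corresponding Laurent monomials in $u,v,w$. Then $S'=S[1/uvw]$ is the Laurent polynomial ring in $x_1,x_2,x_3$, and $\mathfrak pS'=(1-x_1,1-x_2)$. Choose a monomial $\mu$ in $u,v,w$ with $\mu(1-x_i)\in S$ for $i=1,2$. With a fourth variable $z$, put
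$$A_2=\mathbb C\big[u,\,v,\,w,\,z,\ \mu(1-x_1)/z,\ \mu(1-x_2)/z\big].$$
This is a Bernoulli algebra in $x_1,x_2,x_3,z$.

Let $U=\{z\ne0\}\cup\{uvw\neq0\}$. With nonpositive powers of an ideal read as the unit ideal, we have
$$A_2[1/z]=S[z^{\pm1}],\qquad A_2[1/uvw]=\bigoplus_{d\in\mathbb Z}(\mathfrak pS')^d z^{-d}.$$
The second ring is a localization of the polynomial ring in $x_3$, $z$, $(1-x_1)/z$ and $(1-x_2)/z$. So $U$ is smooth.

The prime $\mathfrak pS'$ is generated by a regular sequence, so its powers are primary and $S\cap(\mathfrak pS')^d=\mathfrak p^{(d)}$. Intersecting the two rings gives $\mathcal O(U)=\bigoplus_{d\in\mathbb Z}\mathfrak p^{(d)}z^{-d}$. If this ring were Noetherian, then its part with $d\geq0$ would be Noetherian [BH98, Theorem 1.5.5], contradicting [GNW94]. ∎

### 3.2. Limits of the toric theorem

**Corollary 3.5.** *In each of the following settings, the remaining choices can be made so that (1)–(3) hold for $V=V_{\mathcal G,\mathcal I}$.*

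- *$\mathcal G$ is any given non-transitive DAG. The state spaces and the targets, with repetitions, are to be chosen.*
- *$\mathcal G=\mathcal G_6$ and $\mathcal I=(\emptyset,\{2,5,6\})$. The state spaces are to be chosen.*

1. *Neither $V$ nor $V^\nu$ is Du Bois. In particular, $V^\nu$ does not have rational singularities.*
2. *Neither $V$ nor $V^\nu$ has a squarefree initial ideal, for any projective embedding, coordinates and term order. Neither has a flat projective degeneration to a normal toric variety.*
3. *The Cox ring of $V^\nu$ is not finitely generated.*

*Proof.* Apply Theorem 3.1 or 3.2 to $A_1\otimes A_2$. By (M3), both factors are minors of the model. Let $T=(\mathbb C^*)^{K+1}$.

(1) By Lemma 2.2, $A_1=A_1^\nu$ is a direct summand of the coordinate ring of an affine open subset of $V\times T$, and also of one of $V^\nu\times T$. The claim follows from Lemma 3.3, (D2) and (D1).

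(2) Each of these would give a flat projective family over a smooth curve with one Du Bois fiber, by (D1), and all other fibers isomorphic to the given variety. This contradicts (1) and (D4).

(3) By Lemma 2.2, $A_2^\nu$ is a direct summand of the coordinate ring $C$ of an affine open subset of $V^\nu\times T$. Since $U$ is smooth, it is also open in $\operatorname{Spec}A_2^\nu$. Let $W\subset\operatorname{Spec}C$ be its preimage. The retraction localizes to a retraction of $\mathcal O(W)=C[1/z]\cap C[1/uvw]$ onto $\mathcal O(U)$.

A direct summand of a Noetherian ring is Noetherian, so $\mathcal O(W)$ is not Noetherian. But $W$ is open in $V^\nu\times(\mathbb P^1)^{K+1}$. By (C1) and (C2), $\mathrm{Cox}(V^\nu)$ is not finitely generated. ∎

**Remark 3.6.** The proof applies equally to $\operatorname{Proj}R_{\mathcal G,\mathcal I}$ for the grading by total degree, with $T=\mathbb C^*$. So the defining ideal of the model has no squarefree initial ideal in any linear coordinates. For a single target, this Proj is the variety of the ordinary DAG model obtained by adding a binary parent to the targeted nodes. Hence (1)–(3) also occur for a DAG model on seven nodes.

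**Remark 3.7.** A node with $2^r$ states can be replaced by a complete DAG on $r$ binary nodes, each inheriting its parents and children. This does not change the model. Applying it to the nodes $1,3,4$ of $\mathcal G_6$ shows that (1)–(3) occur for a perfect DAG with binary variables and one intervention on three nodes.

Corollary 3.5 does not say where the bad singularities lie. With one more node, they can be placed over actual distributions.

**Corollary 3.8.** *There is an interventional model on a perfect DAG with four nodes whose normalization is not Du Bois at some point lying over the closure of the model in the product of closed probability simplices.*

*Proof.* Take a model on $1\to2\to3$ from Corollary 3.5, with ring $R$. Add a binary node $0$ as a parent of $1,2,3$, and add it to each $I_k$ with $k\geq1$. The new DAG is perfect. The elements $a_kq_0^{(k)}(b)$ are algebraically independent, and all other parameters come in two independent copies indexed by the state $b$ of $X_0$. So the new ring is $R\otimes R$.

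The non-Du Bois locus of $\operatorname{Spec}R^\nu$ is nonempty, closed and stable under scaling. It therefore contains the vertex $o$. Let $y\in\operatorname{Spec}R^\nu$ lie over a tuple of positive distributions in the original model. By faithfully flat descent, $R^\nu\otimes R^\nu$ is not Du Bois at $(o,y)$.

This point lies over a tuple of distributions in which $X_0$ is constant, and that tuple is a limit of points of the new model. Near it, the normalized cone is the product of the normalized variety with a torus. Now apply (D2). ∎

**Example 3.9.** The presentation in Lemma 3.3 has $n=2$ and $\ell=39+26+11=76$. So conclusions (1) and (2) of Corollary 3.5 hold for the chain with $459$, $3$ and $2$ states, whose targets are $\emptyset$, $\{2,3\}$ and $913$ copies of $\{1,3\}$.

## 4. Constructing the Minors

Both constructions use one experiment to turn certain shared parameters into units. Those parameters can then no longer absorb the sum-to-one conditions at node $2$, which survive as the relations $x_s+(1-x_s)=1$. The other experiments assemble the monomials $g_l$.

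### 4.1. Deleting sources and sinks

We may assume that every variable has a state called $0$. The change of coordinates at a sink in the next proof is taken from [GMN21] and [N22, Remark 3.4].

**Lemma 4.1.** *Let $v$ be a source or a sink of $\mathcal G$. Delete $v$ from $\mathcal G$ and from all targets. Then every minor of the smaller model is a minor of $\mathcal M_{\mathcal I}(\mathcal G)$.*

*Proof.* Suppose that $v$ is a sink. Replace each generator with $x_v=0$ by the sum over all values of $x_v$. The new generators are those of the smaller model, together with their products with $q_v^{(k)}(b\mid\mathbf x_{\mathrm{pa}(v)})$ for $b\ne0$. The distinct parameters of this kind are independent variables. Give them degree one.

Suppose that $v$ is a source. Put $a'_k=a_kq_v^{(k)}(0)$ and $y^{(k)}_b=q_v^{(k)}(b)/q_v^{(k)}(0)$ for $b\neq0$. The $a_k'$ and the distinct $y_b^{(k)}$ are independent over the parameters of the other nodes. Give the $y^{(k)}_b$ degree one. The generators of degree zero are those with $x_v=0$. They are the generators of the smaller model, with $a_k'$ in place of $a_k$.

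In both cases the ring of the smaller model is the degree zero part, and its linear forms in experiment $k$ are linear forms in experiment $k$ of the larger model. ∎

**Proposition 4.2.** *If $\mathcal G$ has no directed path of length two, then every $R_{\mathcal G,\mathcal I}$ is toric after a linear change of coordinates, and $A_1$ is not a minor of it.*

*Proof.* Every node is a source or a sink. Make the substitutions from Lemma 4.1 at all nodes, treating isolated nodes as sources. The generators become monomials in independent variables. The normalization is then a normal toric ring, so $A_1$ is excluded by (D1), (D2) and Lemmas 2.2 and 3.3. ∎

This covers all DAGs with at most two nodes. Together with Theorem 3.1, it also gives a dichotomy for DAGs whose skeleton has no triangle. Either all interventional models on the DAG are toric, or every Bernoulli algebra is a minor of one of them.

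### 4.2. Non-transitive DAGs

*Proof of Theorem 3.1.* Let $A=\mathbb C[g_1,\dots,g_m]$ be as in Definition 2.3.

**Step 1: reducing the DAG.** Choose nonadjacent nodes $1$ and $3$, with $1$ an ancestor of $3$, so that the set $J$ of interior nodes of directed paths from $1$ to $3$ is as small as possible. Then $J\ne\emptyset$. Every $j\in J$ satisfies $1\to j\to3$, since otherwise $(1,j)$ or $(j,3)$ would give a smaller set. Let $2$ be the last node of $J$ in a topological order, and put $J'=J\setminus\{2\}$.

The nodes other than $3$ and its ancestors can be deleted successively as sinks. After that, the nodes other than $1$ and its descendants can be deleted successively as sources. By Lemma 4.1 we may assume that the node set is $\{1,3\}\cup J$. For the chain, $J'$ is empty.

**Step 2: the states and the experiments.** We build a directed graph $\Gamma$ whose edges have colors in $\mathbb Z/3$. Start with vertices $0,1,\dots,n$. For each $l$, add a cycle of new *auxiliary* vertices $w_r$, indexed by $r\in\mathbb Z/6\ell_l$. Give the edge $w_rw_{r+1}$ color $r$. Attach to $w_r$ one more edge, its *leg*, of color $r+1$.

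Direct the three edges at $w_r$ towards $w_r$ if $r$ is even, and away from it if $r$ is odd. Thus every auxiliary vertex meets one edge of each color, and these edges are all incoming or all outgoing.

For each factor of $g_l$, choose a different leg according to the following table, and join its free end to the vertex $s$. Join all remaining legs to $0$.

| factor of $g_l$ | $(1-x_s)^{-1}$ | $x_s^{-1}$ | $1-x_s$ | $x_s$ |
|---|---|---|---|---|
| $r \bmod 6$ | $0$ | $1$ | $3$ | $4$ |
| color of the leg | $1$ | $2$ | $1$ | $2$ |
| the vertex $s$ is its | tail | head | head | tail |

There are enough legs, since each residue occurs $\ell_l$ times. Let $\Gamma_l$ be the set of edges of the $l$-th cycle together with its legs. Write $e^+$, $e^-$ and $\kappa(e)$ for the head, tail and color of an edge $e$.

The states of $X_1$ are the $n+1+6\ell$ vertices of $\Gamma$, and the states of $X_2$ are the elements of $\mathbb Z/3$. Index the copies of $\{1,3\}$ by the $12\ell$ edges of $\Gamma$ and one extra symbol $*$.

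**Step 3: selecting generators.** Let $s$, $c$ and $a$ denote states of $X_1$, $X_{J'}$ and $X_2$. Let $\gamma_s(c)$ be the product of the parameters of the nodes in $J'$. It is the same in all experiments and does not depend on $a$. Put
$$\theta_{sa}(c)=q_2(a\mid s,c),\qquad \eta_a(c)=q_3(1\mid c,a).$$
Mark the new parameters of the experiment $I_1=\{2,3\}$ with a prime, and those of the copy $e$ with a superscript $e$. Put $\alpha_s=a_0q_1(s)$, $\tau=a_1/a_0$ and $\beta^e_s=a_eq_1^{(e)}(s)$. We omit $c$ from the notation when all its entries are $0$.

After the change of coordinates at the sink $3$, the generators of $R_{\mathcal G,\mathcal I}$ are
$$\alpha_s\gamma_s(c)\theta_{sa}(c)\,\eta_a(c)^\varepsilon,\qquad
\tau\alpha_s\gamma_s(c)\theta'_{sa}(c)\,\eta'_a(c)^\varepsilon,\qquad
\beta^e_s\gamma_s(c)\theta_{sa}(c)\,\eta^e_a(c)^\varepsilon,$$
with $\varepsilon\in\{0,1\}$. The variables $\alpha,\tau,\beta^e,\eta,\eta',\eta^e$ are independent over the remaining parameters. Grade them as follows.

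- $\deg\alpha_s=1$ for $s\in\{0,\dots,n\}$, $\deg\alpha_s=2$ for auxiliary $s$, and $\deg\tau=-1$.
- $\deg\eta_a(c)=-1$ for $(c,a)=(0,2)$, and $\deg\eta_a(c)=0$ otherwise.
- $\deg\beta^*_0=0$. The other $\beta^*_s$, all $\eta^*_a(c)$ and all $\eta'_a(c)$ have degree $1$.
- For an edge $e$, $\deg\beta^e_s=1$ if $s\in\{e^+,e^-\}$, and $\deg\beta^e_s=2$ otherwise.
- For an edge $e$, $\deg\eta^e_a(c)=-1$ if $c=0$ and $a\in\{\kappa(e),\kappa(e)+1\}$, and $\deg\eta^e_a(c)=0$ otherwise.

Every generator has nonnegative degree. Those of degree zero are:

- **(a)** $\alpha_s\gamma_s\theta_{s2}\eta_2$, for $0\le s\le n$;
- **(b)** $\tau\alpha_s\gamma_s(c)\theta'_{sa}(c)$, for $0\le s\le n$ and all $c,a$;
- **(c)** $\beta_0^*\gamma_0(c)\theta_{0a}(c)$, for all $c,a$;
- **(d)** $b^e_{sa}=\beta^e_s\gamma_s\theta_{sa}\eta^e_a$, for each edge $e$, with $s\in\{e^+,e^-\}$ and $a\in\{\kappa(e),\kappa(e)+1\}$.

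Apply (M2) to pass to the algebra they generate.

**Step 4: localizing.** Invert the following elements, which include a linear form from every experiment:

- the elements (a);
- the sums $\tau\alpha_s\gamma_s$, over $a$, of the elements (b) with $c=0$;
- the three elements (c) with $c=0$, and their sum;
- for each edge $e$, the three elements (d) other than $b^e_{e^+,\kappa(e)}$.

The third item makes each $\theta_{0a}$ a unit. The first two make $\theta_{s2}\eta_2/\tau$ a unit for $0\le s\le n$. Comparing with $s=0$ shows that each of these $\theta_{s2}$ is a unit. Invert also $1-\theta_{s2}$ for $1\le s\le n$.

Let $B$ be the algebra generated by (a), (b), (c), the inverted elements (d), and all the inverses just adjoined. The units found above are units of $B$.

Put $\rho_{s,\kappa}=\theta_{s\kappa}/\theta_{s,\kappa+1}$, so that $\rho_{s,0}\rho_{s,1}\rho_{s,2}=1$. The remaining generator (d) of an edge $e$ of color $\kappa$ differs by a unit of $B$ from
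$$m_e=\frac{b^e_{e^+,\kappa}\;b^e_{e^-,\kappa+1}}{b^e_{e^+,\kappa+1}\;b^e_{e^-,\kappa}}=\frac{\rho_{e^+,\kappa}}{\rho_{e^-,\kappa}}.$$
So the localized algebra is $B[m_e: e\in\Gamma]$.

For $1\le s\le n$ put $x_s=\theta_{s0}/(1-\theta_{s2})$. Then $1-x_s=\theta_{s1}/(1-\theta_{s2})$. Writing $\sim$ for equality up to a unit of $B$, we obtain
$$\rho_{0,\kappa}\sim1,\qquad \rho_{s,1}\sim1-x_s,\qquad\rho_{s,2}\sim x_s^{-1}.\tag{1}$$

We claim that $x_1,\dots,x_n$, together with $\rho_{w,0}$ and $\rho_{w,1}$ for all auxiliary $w$, are algebraically independent over $\operatorname{Frac}B$. To see this, make the following birational changes of the free parameters:

- replace the vector $(\theta_{sa})_a$ by $(x_s,\theta_{s2})$ for $1\le s\le n$;
- replace $(\theta_{wa})_a$ by $(\rho_{w,0},\rho_{w,1})$ for auxiliary $w$;
- replace $\beta^e_{e^+},\beta^e_{e^-},\eta^e_{\kappa(e)}$ by the three inverted elements (d) of the edge $e$.

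In the new parameters, no generator of $B$ involves the elements listed in the claim. This proves the claim.

**Step 5: the final quotient.** Grade $B[m_e: e\in\Gamma]$ by one copy of $\mathbb Z^3/\mathbb Z(1,1,1)$ for each auxiliary vertex $w$. Give $B$ and the $x_s$ degree zero. Give $\rho_{w,\kappa}$ the class of the $\kappa$-th unit vector in the copy belonging to $w$.

By Step 2, a monomial $\prod_e m_e^{z_e}$ has degree zero exactly when the three exponents at each auxiliary vertex are equal. This means that $z_e$ is constant on each $\Gamma_l$. So the degree zero part is generated over $B$ by the products $\prod_{e\in\Gamma_l}m_e$.

In such a product, each auxiliary vertex contributes $(\rho_{w,0}\rho_{w,1}\rho_{w,2})^{\pm1}=1$. By (1) and the table, the other ends of the legs contribute $g_l$ up to a unit of $B$. Hence the degree zero part is
$$B[g_1,\dots,g_m]\cong A\otimes B.$$
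An application of (M3) completes the proof. ∎

**Remark 4.3.** On the chain, removing the one experiment $\{2,3\}$ makes the model toric. Indeed, the remaining generators in Step 3 are monomials in the independent variables $\alpha_s\theta_{s0}$, $\beta^e_s\theta_{s0}$, $\eta_a$, $\eta_a^e$ and $\theta_{sa}/\theta_{s0}$ for $a\ne0$.

### 4.3. A single intervention

*Proof of Theorem 3.2.* Let $A=\mathbb C[g_1,\dots,g_m]$ as before, and take an extra variable $x_0$. Let $X_1$ have states $0,\dots,n$. Write the observational parameters of node $2$ as $\theta_{s0}=x_s$ and $\theta_{s1}=1-x_s$.

Form a bipartite multigraph with parts $P$ and $Q$, whose edges are labeled by elements $\theta_{sa}$. One component consists of two parallel edges, labeled $x_0$ and $1-x_0$. For each $l$ there is also a cycle with $2\ell_l+2$ edges, which we call positive and negative alternately. Label positive edges with the factors in the numerator of $g_l$, and negative edges with the factors in its denominator. Label the remaining edges $x_0$.

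An edge $yz$ with label $\theta_{sa}$ is recorded as the tuple $c=(s,a,y,z)$. Let $X_3$ and $X_4$ have states $P\cup\{*\}$ and $Q\cup\{*\}$. Larger state spaces are accommodated by unused variables $x_s$ and isolated vertices.

Let $\gamma_{sayz}$ be the conditional probability of $(X_3,X_4)=(y,z)$ given $(X_1,X_2)=(s,a)$. The only relations among these parameters are $\sum_{y,z}\gamma_{sayz}=1$. Put $\eta_y=q_5(1\mid y)$ and $\zeta_z=q_6(1\mid z)$, and use $\alpha_s$, $\tau$ and primes as before. After the change of coordinates at both sinks, the generators are
$$\alpha_s\theta_{sa}\gamma_{sayz}\,\eta_y^{\varepsilon}\zeta_z^{\delta},\qquad
\tau\alpha_s\theta'_{sa}\gamma_{sayz}\,(\eta'_y)^{\varepsilon}(\zeta'_z)^{\delta},\qquad \varepsilon,\delta\in\{0,1\}.$$

Give each $\alpha_s$ degree $2$ and $\tau$ degree $-2$. Give $\eta_y$ and $\zeta_z$ degree $-1$ for $y,z\ne*$, give $\eta_*$ and $\zeta_*$ degree $0$, and give all $\eta'_y$ and $\zeta'_z$ degree $1$. Every generator has nonnegative degree. The degree zero part is generated by
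$$\alpha_s\theta_{sa}\gamma_{sayz}\eta_y\zeta_z\quad(y\in P,\ z\in Q),\qquad\tau\alpha_s\theta'_{sa}\gamma_{sayz}\quad(\text{all }y,z).$$

In the second family, replace the generator with $(y,z)=(*,*)$ by the sum $\tau\alpha_s\theta'_{sa}$. The $\gamma_{sayz}$ that still occur are now independent variables. Give $\gamma_c$ degree $0$ when $c$ is an edge and degree $1$ otherwise. A second application of (M2) leaves the generators
$$\tau\alpha_s\theta'_{sa},\qquad\tau\alpha_s\theta'_{sa}\gamma_c,\qquad\alpha_s\theta_{sa}\gamma_c\eta_y\zeta_z.$$
The first family runs over all $s,a$, and the other two run over the edges $c=(s,a,y,z)$.

Invert the first two families and the sums $\tau\alpha_s$. Up to units, the third family becomes
$$b_c=\theta_{sa}\,(\eta_y/\tau)\,\zeta_z.$$
Invert the two elements $b_c$ of the parallel edges, and their sum. This makes $x_0$ a unit. We have now inverted a linear form from each experiment. Finally, in each cycle invert all $b_c$ except the one belonging to a single positive edge $c_l$. Let $B$ be generated by all the inverted elements and their inverses.

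In the alternating product of the $b_c$ around the $l$-th cycle, the vertex variables $\eta_y/\tau$ and $\zeta_z$ cancel. What remains is $g_l$ times a power of $x_0$. So $b_{c_l}$ is $g_l$ times a unit of $B$, and our algebra is $B[g_1,\dots,g_m]$.

The inverted edges of each cycle form a path, so their elements $b_c$ can birationally replace all but one of the vertex variables of that cycle. After this change of parameters, no generator of $B$ involves $x_1,\dots,x_n$. Hence $B[g_1,\dots,g_m]\cong A\otimes B$, and (M3) applies. ∎

## 5. Final Remarks

### 5.1. Statistical outlook

For the chain, the observational model asserts only that $X_1$ and $X_3$ are independent given $X_2$. All the complexity found here comes from the invariances between experiments. The open model is smooth, so the singularities do not affect it locally. Corollary 3.8 shows that they can reach its boundary, where some probabilities vanish. It would be useful to know whether they influence the asymptotics of likelihood ratios or marginal likelihoods there.

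### 5.2. Algebraic outlook

Every projective variety has a quadratic Gröbner basis in a suitable embedding [ERT94]. So the quadratic part of the theorem of Duarte and Solus can always be recovered by changing the embedding. Corollary 3.5 shows that the toric and squarefree parts cannot, even after normalization.

Three questions remain open here. First, our results do not cover transitive DAGs with a directed path of length two, the smallest being the complete DAG on three nodes. Second, we do not know whether one intervention on a single node of a perfect DAG always gives a Mori dream space after normalization. Third, the Cohen–Macaulay property does not descend to direct summands, so our method does not decide whether $V^\nu_{\mathcal G,\mathcal I}$ always has it.

## References

- [ADHL15] I. Arzhantsev, U. Derenthal, J. Hausen and A. Laface, *Cox Rings*, Cambridge University Press, 2015.
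- [BH98] W. Bruns and J. Herzog, *Cohen–Macaulay Rings*, revised edition, Cambridge University Press, 1998.
- [CT15] A.-M. Castravet and J. Tevelev, *$\overline M_{0,n}$ is not a Mori dream space*, Duke Math. J. 164 (2015).
- [DO06a] J. A. De Loera and S. Onn, *All linear and integer programs are slim 3-way transportation programs*, SIAM J. Optim. 17 (2006).
- [DO06b] J. A. De Loera and S. Onn, *Markov bases of three-way tables are arbitrarily complicated*, J. Symbolic Comput. 41 (2006).
- [DS20] E. Duarte and L. Solus, *Algebraic geometry of discrete interventional models*, arXiv:2012.03593.
- [ERT94] D. Eisenbud, A. Reeves and B. Totaro, *Initial ideals, Veronese subrings, and rates of algebras*, Adv. Math. 109 (1994).
- [GKS26] M. Garrote-López, N. Kushnerchuk and L. Solus, *On unirational varieties with poset parameterizations*, arXiv:2607.17777.
- [GM22] C. Godfrey and T. Murayama, *Pure subrings of Du Bois singularities are Du Bois singularities*, arXiv:2208.14429.
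- [GMN21] C. Görgen, A. Maraj and L. Nicklasson, *Staged tree models with toric structure*, arXiv:2107.04516.
- [GNW94] S. Goto, K. Nishida and K. Watanabe, *Non-Cohen–Macaulay symbolic blow-ups for space monomial curves and counterexamples to Cowsik's question*, Proc. Amer. Math. Soc. 120 (1994).
- [HK00] Y. Hu and S. Keel, *Mori dream spaces and GIT*, Michigan Math. J. 48 (2000).
- [K99] S. J. Kovács, *Rational, log canonical, Du Bois singularities: on the conjectures of Kollár and Steenbrink*, Compositio Math. 118 (1999).
- [KS11] S. J. Kovács and K. Schwede, *Du Bois singularities deform*, arXiv:1107.2349.
- [MP23] A. Maraj and A. Pal, *Symmetry Lie algebras of varieties with applications to algebraic statistics*, arXiv:2309.10741.
- [N22] L. Nicklasson, *Toric and non-toric Bayesian networks*, arXiv:2208.06294.
- [R58] D. Rees, *On a problem of Zariski*, Illinois J. Math. 2 (1958).
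- [S09] K. Schwede, *F-injective singularities are Du Bois*, Amer. J. Math. 131 (2009).
- [V06] R. Vakil, *Murphy's law in algebraic geometry: badly-behaved deformation spaces*, Invent. Math. 164 (2006).
- [YKU18] K. Yang, A. Katcoff and C. Uhler, *Characterizing and learning equivalence classes of causal DAGs under interventions*, Proc. ICML, 2018.
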